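# Tangles and Natural Bounds for Identified Effects in Finite-State Nested Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient estimators under hidden confounding evaluate an identified interventional law throughout the nested Markov model, including at laws that no latent-variable model generates. We ask when this extension respects the natural bounds of Robins and Manski, which say only that treated units reveal their outcome under treatment. For node interventions on arbitrary finite-state acyclic directed mixed graphs (ADMGs), it does so if and only if the graph has no *tangle*, an obstruction that can be found in polynomial time. Without a tangle, a rational identification formula obeys the bounds at every positive table. With a tangle and $k$-state variables, there is a nested Markov law at which almost everyone is treated and has a given outcome, while every analytic identification formula assigns that outcome probability $1/k$ under treatment.

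Tangles also characterize when an identified intervention can change the outcome law of a true causal model although each treatment is independent of all other observed variables. A second criterion decides whether the bounds survive up to a finite factor. On a family of graphs realizing every district quotient, the best factor is given exactly by the guessing number of the quotient. For a single outcome, nearly universal treatment makes the effect uniformly estimable over the nested model exactly when there is no tangle.

## 1. Introduction

If $98\%$ of a population is treated and recovers, then at least $98\%$ would recover were everyone treated. This is the lower natural bound [8, 13], and it needs no graph. Every identified effect obeys it at the laws of the causal model. Estimation, however, is usually carried out in a larger model that retains only equality constraints. This paper determines for which graphs the identified effect still obeys the bound there, and how badly it fails otherwise.

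The equality constraints of a hidden-variable DAG define the nested Markov model [11]. On finite state spaces this model has the same dimension as the latent-variable model [4] and has a smooth chart [5]. Node interventions are identified through district factors [15, 17]. The inequality constraints that the nested model omits begin with the instrumental inequality [10] and were developed in [3, 7, 14]. In particular, Kang and Tian [7] obtain observable inequalities by substituting identified quantities into inequalities between interventional laws. Some nested Markov laws cannot be generated even in generalized probabilistic theories [19]. These results do not say for which queries the natural bounds already follow from the equalities.

On the estimation side, influence functions under nested constraints are studied in [6, 9]. Our starting point is the work of Wei [18], who shows that the identified functional maps every positive nested Markov law to a positive probability law. Wei builds an efficient substitution estimator that preserves the range of the response, and stresses that the functional is only a statistical parameter away from causal laws. We ask whether it preserves the narrower range imposed by the treated units.

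The closest graphical result concerns a single treatment with no bidirected path to any of its children among the ancestors of the outcome. This condition suffices for identification [17], underlies primal fixability [1], and characterizes identification of the effect of treatment on the treated [16, Theorem 2]. Our criterion reduces to it for one treatment, and its sufficiency in that case can be read from the formulas in those papers. Its necessity does not follow from them. For a binary treatment the effect on the treated is identified whenever the interventional law is [16, Section 4], yet our counterexamples allow binary treatments. We know of no earlier characterization of the natural bounds on the nested model.

**Contributions.**

1. *A complete criterion (Theorem 3.3).* The natural bounds hold throughout the nested model exactly when there is no tangle. The same condition decides whether any analytic identification formula obeys them, and whether treatments independent of all other variables must leave the outcome law unchanged.
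2. *A sharp gap (Theorem 3.4).* With $k$-state variables, the largest violation is either zero or at least $1-1/k$. The napkin graph attains this constant.
3. *The worst-case ratio (Theorem 5.1 and Proposition 5.2).* We decide graphically whether the lower bound holds exactly, holds up to a finite factor, or fails by every factor. The middle case comes from cycles between districts and contains the guessing-number problem of network coding [12].
4. *A minimax separation (Theorem 6.2).* With a tangle and a single outcome, no estimator is uniformly accurate over the nested model, however small the untreated fraction. The sample mean is uniformly accurate over the causal model in that limit.

**Organization.** Section 2 fixes notation and Section 3 states the criterion. Section 4 gives an exact example, Section 5 treats the worst-case ratio, and Section 6 treats estimation. Section 7 discusses scope. Proofs are in Appendix A.

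## 2. Intrinsic kernels and natural bounds

Let $\mathcal G$ be an ADMG on $V$, with a topological order $\prec$ and finite state spaces $\mathcal X_v$ of size at least two. For $T\subseteq V$, write $\mathcal G_T$ for the induced subgraph and $\mathcal D(T)$ for its districts, that is, its bidirected-connected components. The set $\operatorname{pa}(T)$ contains all parents of vertices of $T$, including those in $T$.

### 2.1 The nested model

The *intrinsic sets* form the smallest family that contains $\mathcal D(V)$ and contains $\mathcal D(C\setminus v)$ whenever $C$ is intrinsic and $v\in C$ has no child in $C$. Call $T$ *admissible* if every member of $\mathcal D(T)$ is intrinsic. Given functions $q_C$ indexed by intrinsic sets, put $q_T=\prod_{C\in\mathcal D(T)}q_C$ for admissible $T$, with $q_\varnothing=1$.

We use the following standard description; see [4, Definition 3.1], [5], [11] and [18, Section 2]. A positive mass function $p$ belongs to the nested model $\mathcal N_+(\mathcal G)$ if and only if there are positive functions $q_C$ of $x_{C\cup\operatorname{pa}(C)}$ such that

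$$
p=q_V,\qquad \sum_{x_v}q_C=q_{C\setminus v}\quad\text{whenever } v\in C \text{ has no child in } C. \tag{1}
$$

These functions are unique and are the intrinsic kernels obtained by fixing.

For admissible $T$, summing in reverse topological order shows that $q_T$ is a law on $\mathcal X_T$ for each value of its other arguments. Its margins on initial segments of $T$ are the kernels of those segments. Telescoping gives the formula of [17]:

$$
q_C=\prod_{v\in C}q_T\bigl(x_v\mid x_u:u\in T,\ u\prec v\bigr),\qquad C\in\mathcal D(T). \tag{2}
$$

### 2.2 Causal models and the target

A *causal model* has independent latent variables $U$ and mechanisms $M_v(x_v\mid x_{\operatorname{pa}(v)},U)$. Two mechanisms may share a latent variable only if their vertices are joined by a bidirected edge. Put $Q_T=\mathbb E_U\prod_{v\in T}M_v$. The observed law is $Q_V$, and $\mathcal M_+(\mathcal G)$ denotes the set of positive observed laws. The $Q_T$ factor over districts and satisfy (1). Hence $\mathcal M_+(\mathcal G)\subseteq\mathcal N_+(\mathcal G)$, with $q_T=Q_T$ for admissible $T$.

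Fix disjoint nonempty sets $A$ of treatments and $Y$ of outcomes, and a value $\beta\in\mathcal X_A$. Put

$$
R=\operatorname{an}_{\mathcal G_{V\setminus A}}(Y),\qquad L=V\setminus(A\cup R).
$$

We call the vertices of $L$ *auxiliary*. None of them has a child in $R$.

Throughout, $R$ is assumed admissible, which is the graphical condition for identification [11, Theorem 48]. For $P\in\mathcal N_+(\mathcal G)$, define

$$
\Gamma(P)(x_Y)=\sum_{x_{R\setminus Y}}q_R\big|_{x_A=\beta}.
$$

This is the outcome margin of the map in [18, Section 5.2]. On $\mathcal M_+(\mathcal G)$ it is the law of $X_Y$ under $\operatorname{do}(X_A=\beta)$.

An *analytic identification formula* is a real-analytic map $f$ from all positive laws on $\mathcal X_V$ to $\mathbb R^{\mathcal X_Y}$ that agrees with $\Gamma$ on $\mathcal M_+(\mathcal G)$. Every valid formula built from sums, products and ratios of observed probabilities is of this kind.

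### 2.3 The natural bounds

A vector $\gamma\in\mathbb R^{\mathcal X_Y}$ obeys the *natural bounds* at $P$ if, for every $y$,

$$
P(X_Y=y,X_A=\beta)\le\gamma(y)\le P(X_Y=y,X_A=\beta)+P(X_A\ne\beta). \tag{3}
$$

For a probability vector, the lower bounds imply the upper bounds. They hold exactly when $X_V\sim P$ can be coupled with a potential outcome of law $\gamma$ that equals $X_Y$ on $\{X_A=\beta\}$. To construct the coupling, distribute the remaining mass of $\gamma$ over the untreated units. A value violating (3) is therefore impossible whatever the true causal graph may be.

## 3. The tangle criterion

**Definition 3.1 (Tangle).** Let $R\subseteq T\subseteq V$. A vertex $v\in T\setminus R$ is *removable from* $T$ if either

- $v$ is auxiliary and has no child in $T$, or
- $v$ is a treatment and has no child in its own district of $\mathcal G_T$.

A *tangle* is a set $S\supsetneq R$ with no removable vertex.

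**Proposition 3.2 (Finding tangles).**

(i) Every tangle $S$ consists of ancestors of $Y$, and some district of $\mathcal G_S$ meets both $A$ and $R$.

(ii) Starting from $V$, delete removable vertices in any order until none remains. The result is $R$ if there is no tangle, and the largest tangle otherwise.

(iii) If $A=\{a\}$, a tangle exists if and only if $a\in\operatorname{an}_{\mathcal G}(Y)$ and $a$ has a child in its own district of $\mathcal G_{\operatorname{an}_{\mathcal G}(Y)}$.

The test in (ii) needs at most $|V|$ computations of connected components. There is no tangle in the front-door graph, or when every treatment is a singleton district.

Say that the treatments are *unassociated* under $P$ if $X_a$ is independent of $X_{V\setminus a}$ for every $a\in A$.

**Theorem 3.3 (Tangle criterion).** For every choice of state spaces, the following are equivalent.

(a) There is no tangle.

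(b) $\Gamma(P)$ obeys the natural bounds at every $P\in\mathcal N_+(\mathcal G)$.

(c) Some analytic identification formula obeys the natural bounds at every positive law.

(d) $\Gamma(P)$ is the observed law of $X_Y$ at every $P\in\mathcal M_+(\mathcal G)$ with unassociated treatments.

When these hold, the formula in (c) can be chosen rational and probability-valued.

Condition (d) concerns true causal models only. Its failure means that the data can reveal a change under intervention even though they show no association involving any treatment.

**Theorem 3.4 (Size of the failure).** Suppose there is a tangle and $2\le k\le|\mathcal X_v|$ for all $v\notin A$. There is an event $E\subseteq\mathcal X_Y$ with the following properties for every $\epsilon>0$.

(i) Some $P\in\mathcal N_+(\mathcal G)$ with unassociated treatments satisfies

$$
P(X_A=\beta,\ X_Y\in E)>1-\epsilon,\qquad \Gamma(P)(E)=f(P)(E)=\frac1k
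$$

for every analytic identification formula $f$.

(ii) If also $k\le|\mathcal X_a|$ for all $a\in A$, some $P\in\mathcal M_+(\mathcal G)$ with unassociated treatments satisfies $P(X_Y\in E)>1-\epsilon$ and $\Gamma(P)(E)=1/k$.

Thus the violation in (i) cannot be removed by choosing a different derivation in the do-calculus.

**Remark 3.5 (Analyticity is needed).** Clipping each coordinate of a formula to the interval (3) gives a continuous formula that is still correct on $\mathcal M_+(\mathcal G)$. When there is a tangle, the clipped formula differs from $\Gamma$ on part of the nested model.

## 4. Exact counterexample on the napkin graph

Consider the binary ADMG

$$
W\to Z\to A\to Y,\qquad W\leftrightarrow A,\qquad W\leftrightarrow Y.
$$

Here $R=\{Y\}$, and the whole vertex set is a tangle. The effect is identified by the napkin formula [6, 16],

$$
\Gamma(P)(y)=\frac{\sum_w p(w)\,p(\beta,y\mid w,z)}{\sum_w p(w)\,p(\beta\mid w,z)}.
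$$

Let $W$ be uniform, $A\sim\operatorname{Bernoulli}(\pi)$ and $\varepsilon_1,\varepsilon_2\sim\operatorname{Bernoulli}(0.005)$, all independent. Set

$$
Z=W\oplus\varepsilon_1,\qquad Y=W\oplus Z\oplus\varepsilon_2.
$$

For $0<\pi<1$ this is an instance of (6) below, so it is a positive nested Markov law. We have $P(Y=0)=0.99005$. The formula gives $\Gamma(P)(0)=\frac12\sum_wP(Y=0\mid w,z)=\frac12$ for both values of $z$ and every $\pi$.

At $\pi=1/2$ the law is causal and the value $1/2$ is correct. With independent fair bits $U_1,U_2$, it is generated by

$$
W=U_1\oplus U_2,\quad Z=W\oplus\varepsilon_1,\quad A=Z\oplus U_1,\quad Y=A\oplus U_2\oplus\varepsilon_2.
$$

At $\pi=0.99$ and $\beta=1$, the natural bounds for $Y=0$ are $[0.9801495,\,0.9901495]$, but the formula still gives $1/2$. The implied probability of $Y=0$ under treatment among the untreated is about $-48$. Changing $\pi$ has affected neither the equality constraints nor the formula, but it has made the value of the formula impossible.

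## 5. The worst-case ratio and cyclic district quotients

Define

$$
\Lambda=\sup_{P\in\mathcal N_+(\mathcal G)}\ \max_{y}\ \frac{P(X_Y=y,X_A=\beta)}{\Gamma(P)(y)}.
$$

Call a tangle $S$ *closed* if every vertex of $S\setminus R$ has a child in its own district of $\mathcal G_S$. Closed tangles are the tangles for the treatment set $A\cup L$, so Proposition 3.2 also finds them. The *district quotient* has the districts as vertices, with an arrow $K\to K'$ when $K\ne K'$ and $K$ contains a parent of $K'$.

**Theorem 5.1 (Trichotomy).** Let $k=\min_{v\notin A}|\mathcal X_v|$.

(i) If there is no tangle, then $\Lambda=1$.

(ii) If there is a tangle but no closed tangle, then

$$
k\le\Lambda\le\min\bigl\{|\mathcal X_J|:J\subseteq L,\ \text{there is no tangle for the treatment set }A\cup J\bigr\}<\infty.
$$

In this case the district quotient of $\mathcal G_S$ has a directed cycle for every tangle $S$.

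(iii) If there is a closed tangle, then $\Lambda=\infty$, even for binary variables.

For the napkin graph with $k$-state variables, $J=\{Z\}$ qualifies in (ii), so $\Lambda=k$. Hence $P(X_Y\in E,X_A=\beta)-\Gamma(P)(E)\le1-1/k$ for all $P$ and $E$. The constant in Theorem 3.4(i) therefore cannot be improved.

An example of (iii) is

$$
W\to A\to Y_2,\qquad A\leftrightarrow Y_1\leftrightarrow W\leftrightarrow Y_2,\qquad Y=\{Y_1,Y_2\}.
$$

Here $\Gamma(P)=p(y_1)\sum_wp(w)p(y_2\mid w,\beta)$, the product of a margin and an adjustment formula.

The district quotient plays no role in the orthogonal score decomposition of [18, Section 3.2]. It can nevertheless determine $\Lambda$. Let $\mathcal F$ be any loopless digraph on $\{1,\dots,r\}$. Define an ADMG by

$$
A_i\leftrightarrow W_i\leftrightarrow Y_i,\qquad A_i\to Y_i,\qquad W_j\to A_i\ \text{ for each arc } j\to i \text{ of }\mathcal F.
$$

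The $A_i$ are the treatments, the $Y_i$ are the outcomes, and every $W_i$ and $Y_i$ takes values in $\mathbb Z_k$. The district quotient is $\mathcal F$.

Let $\operatorname{fix}(\mathcal F,k)$ be the largest number of fixed points of a map $\varphi:\mathbb Z_k^r\to\mathbb Z_k^r$ whose $i$th coordinate depends only on the in-neighbours of $i$. Its logarithm to base $k$ is the guessing number of Riis [12].

**Proposition 5.2 (Guessing numbers).** In this graph the effect is identified and $\Lambda=\operatorname{fix}(\mathcal F,k)$.

For the five-cycle with arcs in both directions and square $k$, the guessing number is $5/2$ [2, 12]. Then $\Lambda=k^{5/2}$, so neither bound in Theorem 5.1(ii) is attained.

## 6. Consequences for estimation

### 6.1 Substitution and a misspecified graph

Without a tangle, every substitution estimator $\Gamma(\widehat P)$ with $\widehat P\in\mathcal N_+(\mathcal G)$ obeys the natural bounds of its fitted law on every sample. This strengthens the range guarantee for the targeted estimator of [18, Section 6.3].

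The formula in Theorem 3.3(c) also has a guarantee that does not depend on the graph being right. It and the true interventional law both dominate a measure of mass $P(X_A=\beta)$. Their total variation distance is therefore at most $P(X_A\ne\beta)$.

With a tangle, no analytic identification formula has such a guarantee. At the law in Theorem 3.4(i), the true probability of $E$ under treatment exceeds $1-\epsilon$, whichever causal system produced the data. Every estimator consistent for $\Gamma$ on the nested model converges to $1/k$. A test of the equality constraints cannot detect the problem, because they all hold. Comparing the estimate with (3) is thus an additional specification check exactly when there is a tangle.

### 6.2 Nearly universal treatment

For $\delta>0$, let $\mathcal N_\delta$ and $\mathcal M_\delta$ consist of the laws in $\mathcal N_+(\mathcal G)$ and $\mathcal M_+(\mathcal G)$, respectively, with $P(X_A\ne\beta)\le\delta$. In this subsection $Y$ is a single vertex, and $2\le k\le|\mathcal X_v|$ for all $v\notin A\cup Y$.

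**Proposition 6.1 (Decoupling).** Suppose there is a tangle. Fix $\delta,\epsilon>0$ and a positive law $\mu$ on $\mathcal X_Y$. There are laws $P^\lambda\in\mathcal N_\delta$, indexed by the positive laws $\lambda$ on $\mathcal X_Y$, such that

$$
\Gamma(P^\lambda)=\frac1k\,\mu+\Bigl(1-\frac1k\Bigr)\lambda.
$$

Any two of them are within $\epsilon$ in total variation, and each has outcome margin within $\epsilon$ of $\mu$.

Let $g:\mathcal X_Y\to[0,1]$ attain both $0$ and $1$, and put $\Psi(P)=\mathbb E_{\Gamma(P)}g$. For $n$ independent observations, define

$$
r_n(\mathcal P)=\inf_{\widehat\psi}\ \sup_{P\in\mathcal P}\ \mathbb E_P|\widehat\psi-\Psi(P)|.
$$

**Theorem 6.2 (Minimax separation).** For every $n\ge1$ and $\delta>0$,

$$
r_n(\mathcal M_\delta)\le\delta+\frac1{2\sqrt n}.
$$

If there is no tangle, the same bound holds for $r_n(\mathcal N_\delta)$. If there is a tangle, then

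$$
r_n(\mathcal N_\delta)\ge\frac12\Bigl(1-\frac1k\Bigr).
$$

The constant estimator $1/2$ has risk at most $1/2$. With a tangle and large state spaces, the data therefore add almost nothing to the worst-case guarantee over the nested model.

## 7. Discussion

### What is established

Passing from a latent-variable model to its nested Markov model keeps the identified functional a probability law. It keeps that law compatible with the outcomes of the treated exactly when there is no tangle. This is a property of the graph and the query, independent of the state spaces. When it fails, no analytic identification formula restores it.

### Scope and open questions

The results concern positive finite-state laws and node interventions. Absence of a tangle does not make every nested Markov law causal, since other inequalities may still fail. Theorem 6.2 is a uniform statement for a single outcome and does not conflict with the pointwise efficiency results of [18]. We do not determine $\Lambda$ for every graph in the middle case of Theorem 5.1. By Proposition 5.2, doing so would determine the guessing number of every loopless digraph.

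## Appendix A. Constructions and proofs

### A.1 Two perturbation lemmas

**Lemma A.1 (Nested perturbations).** Let $\nu_v(x_v\mid x_{\operatorname{pa}(v)})$, $v\in V$, be positive kernels, and let $\mathcal K$ be a family of disjoint bidirected-connected sets. For $K\in\mathcal K$, let $e_K>-1$ be a function of $x_{K\cup\operatorname{pa}(K)}$ such that

$$
\sum_{x_v}\nu_v\,e_K=0\quad\text{for every }v\in K\text{ with no child in }K. \tag{4}
$$

For $T\subseteq V$ put

$$
\widetilde q_T=\prod_{v\in T}\nu_v\prod_{K\in\mathcal K,\ K\subseteq T}(1+e_K). \tag{5}
$$

Then $\widetilde q_V\in\mathcal N_+(\mathcal G)$, and its kernels are $q_T=\widetilde q_T$ for all admissible $T$.

*Proof.* Each $\widetilde q_T$ is a positive function of $x_{T\cup\operatorname{pa}(T)}$. It factors over $\mathcal D(T)$, because each $K\subseteq T$ lies in one district.

Suppose $v\in T$ has no child in $T$. Then $x_v$ occurs only in $\nu_v$ and in $e_K$ for the set $K\subseteq T$ containing $v$, if there is one. By (4), summing over $x_v$ deletes these factors and gives $\widetilde q_{T\setminus v}$. Iterating shows that $\widetilde q_V$ is normalized, and (1) holds. ∎

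The next lemma adapts Evans's idea of realizing small perturbations of a product law by latent variables [4].

**Lemma A.2 (Small perturbations are causal).** In Lemma A.1, suppose no $\nu_v$ depends on $x_{\operatorname{pa}(v)}$, and replace each $e_K$ by $\rho e_K$. For all sufficiently small $\rho>0$, some causal model has $Q_T=\widetilde q_T$ for every $T\subseteq V$.

*Proof.* *Step 1: split the perturbation among vertices.* Fix $K$ and put $H=K\setminus\operatorname{pa}(K)$. By (4), $e_K$ is a finite sum of terms

$$
\mathbf 1\{x_{\operatorname{pa}(K)}=z\}\prod_{v\in H}b_v(x_v),\qquad \sum_{x_v}\nu_vb_v=0.
$$

Consider one term. For $u\in K\cap\operatorname{pa}(K)$, set

$$
b_u=\mathbf 1\{x_u=z_u\}-\nu_u(z_u),\qquad d_u=\frac{\mathbf 1\{x_u=z_u\}}{1-\nu_u(z_u)},
$$

so that $b_ud_u=\mathbf 1\{x_u=z_u\}$. For $u\in\operatorname{pa}(K)\setminus K$, set $d_u=\mathbf 1\{x_u=z_u\}$.

Assign to each $u\in\operatorname{pa}(K)$ a child $c(u)\in K$. The term is then $\prod_{v\in K}\bigl(b_v\prod_{u:c(u)=v}d_u\bigr)$. Hence

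$$
e_K=\sum_j\prod_{v\in K}g_{v,j}(x_v,x_{\operatorname{pa}(v)}),\qquad \sum_{x_v}\nu_vg_{v,j}=0.
$$

*Step 2: attach latent signs.* Choose a bidirected spanning tree of $K$. Give each tree edge $t$ and each index $j$ an independent uniform sign $U_{t,j}$. For $v\in K$, set

$$
M_v=\nu_v\Bigl(1+\rho^{1/|K|}\sum_jg_{v,j}\prod_{t\ni v}U_{t,j}\Bigr).
$$

For vertices in no $K$, set $M_v=\nu_v$. These are probability kernels when $\rho$ is small.

Expand $\prod_{v\in T\cap K}(M_v/\nu_v)$, so that each vertex selects either $1$ or an index $j$. A term survives expectation only if, for every $t$ and $j$, both or neither of the endpoints of $t$ select $j$. By connectedness, either no vertex selects an index or all of $K$ selects the same one. The expectation is therefore $1+\rho e_K\mathbf 1\{K\subseteq T\}$. Independence across the sets $K$ gives the claim. ∎

### A.2 Proofs for Section 3

**Proof of Proposition 3.2.** (i) Every vertex of $S\setminus R$ has a child in $S$, so following children leads to $R$. Let $v$ be the last vertex of $S\setminus R$. Its children in $S$ lie in $R$, so it is not auxiliary. Thus $v$ is a treatment, and its district contains one of those children.

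(ii) If a tangle $S$ is contained in $T$, each district of $\mathcal G_S$ lies in a district of $\mathcal G_T$. No vertex of $S$ is then removable from $T$. The terminal set consequently contains every tangle, and it is itself either $R$ or a tangle.

(iii) By (i), a tangle contains $a$ and lies in $\operatorname{an}_{\mathcal G}(Y)$, which gives the stated condition. Conversely, under that condition $\operatorname{an}_{\mathcal G}(Y)$ is a tangle. ∎

**Proof of Theorem 3.3.** Theorem 3.4 is proved independently below. With $k=2$, it shows that (b), (c) and (d) all fail when there is a tangle. Assume now that there is none.

*Step 1: define the formula.* Take a deletion sequence $V=T_0\supset\dots\supset T_m=R$ from Proposition 3.2. For any positive law $p$, put $h_0=p$ and define laws $h_j$ on $\mathcal X_{T_j}$ recursively.

If step $j$ deletes an auxiliary vertex, let $h_j$ be the corresponding margin of $h_{j-1}$.

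If it deletes a treatment $a$, we use the operation of Tian and Pearl [17]. Let $K$ be the district of $a$ in $\mathcal G_{T_{j-1}}$. Factor $h_{j-1}$ into its conditionals along $\prec$. Let $h^{\mathrm{in}}$ be the product of those for vertices in $K$, and $h^{\mathrm{out}}$ the product of the others. Set

$$
h_j=\Bigl(\sum_{x_a}h^{\mathrm{in}}\Bigr)\,h^{\mathrm{out}}\big|_{x_a=\beta_a}.
$$

The array $h^{\mathrm{in}}\cdot\bigl(h^{\mathrm{out}}|_{x_a=\beta_a}\bigr)$ is still a product of conditionals along $\prec$. Its margin $h_j$ is therefore a positive law. Let $f(P)$ be the $Y$ margin of $h_m$. This is a probability-valued rational function, defined at every positive law.

*Step 2: prove the bounds.* At a treatment step, retaining only the summand $x_a=\beta_a$ gives $h_j\ge h_{j-1}|_{x_a=\beta_a}$. Marginalization preserves inequalities. By induction,

$$
h_j(x_{T_j})\ge P\bigl(X_{T_j}=x_{T_j},\ X_{A\setminus T_j}=\beta_{A\setminus T_j}\bigr).
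$$

Taking $j=m$ and summing over $x_{R\setminus Y}$ gives (3) for $f(P)$.

*Step 3: identify the formula on the nested model.* Let $P\in\mathcal N_+(\mathcal G)$. We claim that $T_j$ is admissible and that $h_j$ equals $q_{T_j}$ with the deleted treatments set to their values in $\beta$. Deleted auxiliary vertices have no children in $T_j$, so they do not occur in $q_{T_j}$.

Each deleted vertex has no child in its own district, so admissibility is preserved. At an auxiliary step, the variable occurs only in its own district factor, and (1) gives the claim. At a treatment step, (2) identifies $h^{\mathrm{in}}$ with $q_K$ and $h^{\mathrm{out}}$ with $q_{T_{j-1}\setminus K}$. Equation (1) then gives

$$
h_j=q_{K\setminus a}\,q_{T_{j-1}\setminus K}\big|_{x_a=\beta_a}=q_{T_j}\big|_{x_a=\beta_a}.
$$

Thus $f=\Gamma$ on $\mathcal N_+(\mathcal G)$, proving (b) and (c).

*Step 4: treat unassociated treatments.* If $X_a$ is independent of the other variables under $h_{j-1}$, then $x_a$ occurs only in its own conditional. The treatment step is then ordinary marginalization. By induction, every $h_j$ is a margin of $p$ when the treatments are unassociated. This proves (d). ∎

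**Proof of Theorem 3.4.** The parity construction is modelled on the hedge counterexample of Shpitser and Pearl [15]. Here it links several districts and is applied to an identified effect.

*Step 1: define linear forms.* Let $S$ be a tangle. For $v\notin A$, choose a surjection $\xi_v:\mathcal X_v\to\mathbb Z_k$ and a positive law $\nu_v$ under which $\xi_v$ is uniform. For $a\in A$, let $\nu_a$ be any positive law. Write $\nu=\prod_v\nu_v$.

For each $u\in S\setminus(A\cup Y)$ choose a child $s(u)\in S$, taking $s(u)\in R$ when $u\in R$. This is possible by the definitions of $R$ and of a tangle. For $C\subseteq S$, put

$$
\ell_C=\sum_{v\in C\setminus A}\xi_v-\sum_{u:\,s(u)\in C}\xi_u\pmod k.
$$

This is a function of $x_{C\cup\operatorname{pa}(C)}$, and it is additive over disjoint unions. Put $\xi_Y=\sum_{v\in Y}\xi_v$ and $E=\{\xi_Y=0\}$. Cancellation gives $\ell_S=\xi_Y$. Since $s(u)\in R$ exactly when $u\in R$, it also gives $\ell_R=\xi_Y$.

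*Step 2: prove independence.* Let $C_1,\dots,C_j$ be disjoint nonempty subsets of $S$ such that every treatment in $C_i$ has a child in $C_i$. We claim that $\ell_{C_1},\dots,\ell_{C_j}$ are independent and uniform under $\nu$.

The last vertex $v$ of their union has no child in the union, so it is not a treatment. The variable $\xi_v$ has coefficient one in the form of the set containing $v$, and it occurs in none of the other forms. That form is therefore uniform and independent of the others. Remove its set and repeat.

*Step 3: construct the observed law.* For $K\in\mathcal D(S)$ and $0<\rho<1$, let $e_K=\rho(k\mathbf 1\{\ell_K=0\}-1)$. A vertex $v\in K$ with no child in $K$ is not a treatment, and $\xi_v$ has coefficient one in $\ell_K$. Thus (4) holds. Lemma A.1 shows that

$$
p_\rho=\nu\prod_{K\in\mathcal D(S)}\bigl(1-\rho+\rho k\,\mathbf 1\{\ell_K=0\}\bigr) \tag{6}
$$

belongs to $\mathcal N_+(\mathcal G)$.

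No form involves a treatment variable, so the treatments are unassociated and have laws $\nu_a$. By Step 2, the $\ell_K$ are independent under $P_\rho$. Each is set to zero with probability $\rho$ and is otherwise uniform. Their sum is $\xi_Y$, so

$$
P_\rho(X_Y\in E)=\frac1k+\Bigl(1-\frac1k\Bigr)\rho^{|\mathcal D(S)|}. \tag{7}
$$

Taking $\rho$ and every $\nu_a(\beta_a)$ close to one makes $P_\rho(X_A=\beta,X_Y\in E)>1-\epsilon$.

*Step 4: compute the identified law.* By (5), $q_R$ retains only the perturbations of those districts of $\mathcal G_S$ that are contained in $R$. Let $R^*$ be the part of $R$ outside these districts. It is nonempty by Proposition 3.2(i).

Apply Step 2 to these districts and $R^*$. Under $\nu$, the form $\ell_{R^*}$ is uniform and independent of the forms $\ell_K$ with $K\subseteq R$. The same holds under $q_R$, whose density relative to $\prod_{v\in R}\nu_v$ is a function of the latter forms. Hence

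$$
\xi_Y=\ell_R=\ell_{R^*}+\sum_{K\in\mathcal D(S),\ K\subseteq R}\ell_K
$$

is uniform under $q_R$. Thus $\Gamma(P_\rho)(E)=1/k$.

*Step 5: continue analytically.* Fix the laws $\nu_a$. By Lemma A.2, $P_\rho\in\mathcal M_+(\mathcal G)$ for all small $\rho>0$. For any analytic identification formula $f$, the function $\rho\mapsto f(P_\rho)(E)$ is analytic on $(0,1)$ and equals $1/k$ on an initial interval. It equals $1/k$ throughout, which proves (i).

*Step 6: realize uniform treatments causally.* Under the hypothesis of (ii), choose $\xi_a$ and $\nu_a$ for the treatments as for the other vertices. Extend $s$ to each $a\in S\cap A$ by choosing a child in its own district. For $v\in S$, define

$$
\iota_v=\xi_v-\sum_{u:\,s(u)=v}\xi_u.
$$

Treatment terms cancel within each district, so $\sum_{v\in K}\iota_v$ is the original form $\ell_K$.

Orient a bidirected spanning tree of each $K$, and put an independent uniform element of $\mathbb Z_k$ on each edge. Let the mechanism at $v$ set $\iota_v$ equal to the incoming sum minus the outgoing sum. At one vertex of $K$, add independent noise that is zero with probability $\rho$ and otherwise uniform. Then draw $x_v$ from $\nu_v(\cdot\mid\xi_v)$. Vertices outside $S$ are drawn independently from $\nu_v$.

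The edge variables map bijectively onto the vectors in $\mathbb Z_k^K$ with sum zero. Hence $(\iota_v)_{v\in K}$ is uniform subject to its sum being the noise. The observed law is therefore (6). It is causal for every $\rho\in(0,1)$, and (7) with Step 4 proves (ii). ∎

### A.3 Proofs for Section 5

**Proof of Theorem 5.1.** *Step 1: no tangle.* Theorem 3.3 gives $\Lambda\le1$. At a product law the ratio equals $P(X_A=\beta)$, which can approach one.

*Step 2: a tangle but no closed tangle.* Theorem 3.4(i) gives $\Lambda\ge k$. For $J\subseteq L$, enlarging the treatment set to $A\cup J$ changes neither $R$ nor $\Gamma$, whatever value is assigned to $X_J$. If the enlarged query has no tangle, then

$$
P(X_Y=y,X_A=\beta,X_J=x_J)\le\Gamma(P)(y)\quad\text{for every }x_J.
$$

Summing gives $\Lambda\le|\mathcal X_J|$. The choice $J=L$ qualifies because there is no closed tangle.

Let $S$ be a tangle and let $K\not\subseteq R$ be a district of $\mathcal G_S$. Since $K\cup R$ is not a closed tangle, some $v\in K\setminus R$ has no child in $K$. This vertex must be auxiliary, so it has a child in $S\setminus R$. That child lies in another district not contained in $R$. Every such district thus has an arrow to another, and the quotient has a directed cycle.

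*Step 3: a closed tangle.* Let $S$ be closed, and choose $K\in\mathcal D(S)$ with $K\not\subseteq R$. The set $H=K\setminus\operatorname{pa}(K)$ lies in $R$. Fix a configuration $x^*$ with $x^*_A=\beta$, and numbers $\epsilon,\eta\in(0,1/2)$.

For $v\notin R$, put $\nu_v(x_v^*)=1/2$. For $v\in R$, put

$$
\nu_v(x_v^*\mid x_{\operatorname{pa}(v)})=
\begin{cases}\epsilon,&x_{\operatorname{pa}(v)}=x^*_{\operatorname{pa}(v)},\\ \eta,&\text{otherwise}.\end{cases}
$$

In each case, spread the remaining mass evenly over the other states. For $v\in H$, let $b_v$ equal $1$ at $x_v^*$ and $-\epsilon/(1-\epsilon)$ elsewhere. Set

$$
e_K=\frac1{2\epsilon}\,\mathbf 1\{x_{\operatorname{pa}(K)}=x^*_{\operatorname{pa}(K)}\}\prod_{v\in H}b_v.
$$

Then (4) holds and $e_K\ge-1/\{2(1-\epsilon)\}>-1$. Lemma A.1 with $\mathcal K=\{K\}$ gives a nested Markov law with

$$
p(x^*)=2^{-|V\setminus R|}\epsilon^{|R|}\Bigl(1+\frac1{2\epsilon}\Bigr),\qquad q_R=\prod_{v\in R}\nu_v.
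$$

Suppose $x_Y=x_Y^*$ but $x_R\ne x_R^*$. Follow a directed path in $R$ from a vertex that disagrees with $x^*$ to $Y$. Some vertex on this path agrees with $x^*$ and has a parent that does not, so $q_R$ contains a factor $\eta$. It follows that $\Gamma(P)(x_Y^*)\to\epsilon^{|R|}$ as $\eta\to0$. Hence $\Lambda\ge2^{-|V\setminus R|}/(2\epsilon)$, and $\epsilon$ is arbitrary. ∎

**Proof of Proposition 5.2.** Put $K_i=\{W_i,A_i,Y_i\}$. The vertex $W_i$ has no child in $K_i$, and deleting it leaves two singleton districts. Thus $\{Y_i\}$ is intrinsic and $R=Y$ is admissible. By (1),

$$
\sum_{w_i}q_{K_i}=q_{\{A_i\}}\,q_{\{Y_i\}}\le q_{\{Y_i\}}.
$$

At fixed $y$ and $\beta$, the ratio $t_i=q_{K_i}/q_{\{Y_i\}}$ is therefore a subprobability kernel for $w_i$, given the $w_j$ with $j\to i$. Moreover,

$$
\frac{P(X_Y=y,X_A=\beta)}{\Gamma(P)(y)}=\sum_w\prod_it_i.
$$

This expression is linear and nondecreasing in each $t_i$. Its maximum over subprobability kernels is attained at deterministic kernels, where it counts fixed points. Hence $\Lambda\le\operatorname{fix}(\mathcal F,k)$.

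Conversely, take a maximizing map $\varphi$. Apply Lemma A.1 with parent-free kernels, uniform for the $W_i$ and $Y_i$, and with

$$
e_{K_i}=\rho\bigl(k\mathbf 1\{y_i=w_i-\varphi_i(w)\}-1\bigr).
$$

This function is centered in both $w_i$ and $y_i$, because $\varphi_i$ does not depend on $w_i$. We obtain $\Gamma(P)(0)=k^{-r}$. As $\rho\to1$ and $P(X_A=\beta)\to1$,

$$
P(X_Y=0,X_A=\beta)\to k^{-r}\operatorname{fix}(\mathcal F,k).
$$

This gives the reverse inequality. ∎

### A.4 Proofs for Section 6

**Proof of Proposition 6.1.** Construct (6) with the outcome space temporarily replaced by $\mathbb Z_k$. Choose the parameters so that $P_\rho(X_A\ne\beta)\le\delta$ and $P_\rho(\xi_Y\ne0)<\epsilon$. Replace the outcome by a draw from $\mu$ if $\xi_Y=0$ and from $\lambda$ otherwise. Call the resulting law $P^\lambda$.

Since $s$ is not defined at $Y$, the variable $\xi_Y$ occurs in $\widetilde q_T$ only when $Y\in T$. It then occurs only in the factor of the district containing $Y$. Applying the same replacement to these kernels preserves positivity, district factorization and (1). Hence $P^\lambda\in\mathcal N_\delta$.

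The variable $\xi_Y$ is uniform under $\widetilde q_R$, which gives the displayed value of $\Gamma(P^\lambda)$. All the replacements agree on $\{\xi_Y=0\}$, which gives both total variation bounds. ∎

**Proof of Theorem 6.2.** *Step 1: upper bounds.* If (3) holds for $\Gamma(P)$, then both $\Psi(P)$ and $\mathbb E_Pg(X_Y)$ lie in

$$
\mathbb E_P\bigl[g(X_Y)\mathbf 1\{X_A=\beta\}\bigr]+[0,\delta].
$$

The sample mean of $g(X_Y)$ thus has bias at most $\delta$ and standard deviation at most $1/(2\sqrt n)$. This applies on $\mathcal M_\delta$. By Theorem 3.3, it also applies on $\mathcal N_\delta$ when there is no tangle.

*Step 2: the lower bound.* We use Le Cam's two-point argument. Take $P=P^\lambda$ and $P'=P^{\lambda'}$ from Proposition 6.1. Their $n$-fold products have common mass at least $1-n\epsilon$. By the triangle inequality, every estimator satisfies

$$
\mathbb E_P|\widehat\psi-\Psi(P)|+\mathbb E_{P'}|\widehat\psi-\Psi(P')|
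\ge(1-n\epsilon)\Bigl(1-\frac1k\Bigr)\,\bigl|\mathbb E_\lambda g-\mathbb E_{\lambda'}g\bigr|.
$$

Let $\epsilon\to0$, and let $\lambda$ and $\lambda'$ concentrate where $g=1$ and $g=0$, respectively. Dividing by two proves the claim. ∎
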